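# On Global and Exact Event-Triggered Extremum Seeking for Exponentially Stable Plants: A Hybrid Design and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-triggered extremum seeking with exact measurements, for possibly nonconvex costs that have a Lipschitz gradient and satisfy an error bound. For static, strongly convex maps and small gains, Abdelgalil and Poveda obtained semi-global practical stability and a semi-global dwell time. We modify their controller so that one state sets both the triggering threshold and the dither amplitude. Tuning requires only a bound on the Lipschitz constant of the gradient. On static maps, and for every gain, the new controller converges globally and exponentially to the optimizer itself, with a global dwell time. We then treat unknown nonlinear plants that are exponentially input-to-state stable and whose outputs grow at most quadratically. A gradually slowed dither with constant plateaus gives convergence from every initial state at the rate $\exp(-c\sqrt t)$, with $O(\sqrt t)$ transmissions. Finally, we prove that no deterministic controller achieves a better order on this class, which includes nonsmooth plants. For $n$ inputs, plant decay rate $\lambda$ and a fixed condition number larger than one, the optimal worst-case time to accuracy $\delta$ is of order $(n/\lambda)\ln^2(1/\delta)$ as $\delta\to0$.

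## I. INTRODUCTION

Extremum seeking (ES) steers a plant to its best steady state using only measurements of a cost. The classical guarantees, for dithered [2], [3] and sampled-data [4], [5] schemes, are local or semi-global, and they leave a residual error. For static maps, global practical stability was obtained in [6], and vanishing dithers can remove the residual error [7], [8]. For nonlinear dynamic plants, Haring and Johansen [9] obtained global asymptotic convergence by letting the dither amplitudes and frequencies decay. Complexity bounds that are polynomial in the accuracy are given in [10] for a discrete-time scheme.

Event-triggered control saves communication by transmitting a signal only when its last sample has become too inaccurate [11]. The threshold may be a dynamic variable [12], suitable dynamic rules guarantee a minimum inter-event time [13], and the rule may be checked only periodically [14].

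The two subjects are combined in [15], and later in Newton-based [16], co-designed [17] and small-gain [18] schemes. These results concern static maps and are local and practical. In [19], events shorten the waiting time of sampled-data ES on dynamic plants, again with practical convergence. The work closest to ours is that of Abdelgalil and Poveda [1], whose controller transmits when the squared sampling error reaches a constant $\rho$. They assume a small gain and a static, $\mathcal C^2$, strongly convex map with Lipschitz gradient. Their Theorems 2 and 3 assert completeness of solutions, a semi-global dwell time, closeness to a target system, and semi-global practical stability of a set of size $O(\sqrt\rho)$. Dynamic plants and other triggering rules are left open there.

In this paper we keep the filter, integrator and zero-order holds of [1], and redesign the threshold and the gradient estimator. With exact measurements, and for costs with a Lipschitz gradient and an error bound, we obtain three results.

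1. On static maps, convergence is global, exact and exponential for every gain. The dwell time depends neither on the initial state nor on the dither frequency (Theorem 2).
2. On exponentially input-to-state stable plants with outputs of at most quadratic growth, convergence is global and exact at the rate $\exp(-c\sqrt t)$. The plant's time constants need not be known (Theorem 3).
3. On this class of plants, the order of the settling time cannot be improved by any deterministic controller, even one that communicates continuously (Theorem 4 and Corollary 1).

Several ingredients have precedents. Dynamic thresholds come from [12], periodic checking from [14], waiting before measuring from [4], and slowing the dither from [9]. Tying a probing radius to progress is familiar from implicit filtering [20]. The lower bound is a resisting-oracle argument in the tradition of [21], in which the information is hidden by the plant's own transient.

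Section II collects definitions and assumptions, and Section III presents the target system. Section IV contains the controller and the main results. Section V gives the proofs, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $(u,y)$ for stacked vectors. The standard basis of $\mathbb R^n$ is $\mathbf e_1,\dots,\mathbf e_n$.

### B. Hybrid Dynamical Systems

We use the framework of [22]. The state of a hybrid dynamical system (HDS) follows a differential equation in a flow set and is reset in a jump set. Solutions are indexed by the elapsed time $t$ and the number of jumps $j$. A solution is *complete* if its domain is unbounded.

A class of jumps has *global dwell time* $d$ if, along every solution, any two such jumps are at least $d$ units of time apart.

Two hybrid arcs $\xi_1,\xi_2$ are *$(T,\delta)$-close* if the following holds, also with the arcs interchanged. For each $(t,j)\in\operatorname{dom}\xi_1$ with $t+j\le T$, there is $(t',j)\in\operatorname{dom}\xi_2$ with $|t-t'|\le\delta$ and $\|\xi_1(t,j)-\xi_2(t',j)\|<\delta$.

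### C. Costs and Plants

**Assumption 1.** The cost $\phi:\mathbb R^n\to\mathbb R$ is $\mathcal C^1$ and has a minimizer $u^\star$. There are $L\ge\mu>0$ such that, for all $u,\hat u$,
$$\|\nabla\phi(u)-\nabla\phi(\hat u)\|\le L\|u-\hat u\|,\qquad \|\nabla\phi(u)\|\ge\mu\|u-u^\star\|.$$

This covers every cost allowed in [1]. It also covers nonconvex costs such as $u^2+3\sin^2u$; see [23].

A *static map* with input $\theta\in\mathbb R^n$ has output $\phi(\theta)$. A *dynamic plant* has state equation $\dot z=f(z,\theta)$ and scalar output $h(z,\theta)$.

**Assumption 2.** The maps $f$ and $h$ are locally Lipschitz. There are a map $\ell$ and constants $M\ge1$, $\lambda,H>0$ with the following properties. For every $u\in\mathbb R^n$ and every locally bounded measurable input, solutions exist for all $t\ge0$ and satisfy
$$\|z(t)-\ell(u)\|\le M\mathrm e^{-\lambda t}\|z(0)-\ell(u)\|+M\operatorname*{ess\,sup}_{[0,t]}\|\theta-u\|.\tag{1}$$
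Moreover, for all $z$ and $\theta$, with $\tilde z=z-\ell(\theta)$,
$$|h(z,\theta)-\phi(\theta)|\le H\|\tilde z\|\,(1+\|\theta-u^\star\|+\|\tilde z\|).\tag{2}$$

Thus $\ell$ is the equilibrium map and $\phi(u)=h(\ell(u),u)$. Applying (1) to a constant solution and letting $t\to\infty$ shows that $\ell$ is $M$-Lipschitz. Assumption 2 holds, for example, if $f$ is uniformly contracting in $z$ and globally Lipschitz in $\theta$, and $h$ has a globally Lipschitz gradient.

## III. THE EVENT-TRIGGERED TARGET SYSTEM

As in [1], let $y$ be the state of a low-pass filter and $u$ the state of an integrator. Let $\hat x=(\hat u,\hat y)$ be the last transmitted value of $x=(u,y)$, and let $e=(e_u,e_y)=x-\hat x$. We add the threshold $\rho>0$ to the state and write $\xi=(x,e,\rho)$.

For a gain $k>0$, a parameter $\sigma>0$ and a filter input $g$, define
$$\Gamma(\xi,g)=(-k\hat y,\;g-y),\qquad F(\xi,g)=\big(\Gamma,\;\Gamma,\;-\rho+\sigma\|\Gamma\|^2\big).$$
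The target HDS is
$$\mathcal H:\quad\begin{cases}\dot\xi=F(\xi,\nabla\phi(\hat u)),&\xi\in C=\{\|e\|^2\le\rho\},\\ \xi^+=(x,0,\rho),&\xi\in D=\{\|e\|^2\ge\rho\}.\end{cases}$$
It differs from the target of [1] only in that $\rho$ now filters the squared velocity of $x$. We measure the error by
$$|\xi|_\star=\|u-u^\star\|+\|y\|+\|e\|+\sqrt\rho .$$

**Theorem 1.** Let Assumption 1 hold and let $k>0$. There are $\sigma^*\in(0,1]$, depending only on $(k,L)$, and $c,K>0$, depending only on $(k,\mu,L)$, such that the following holds for all $\sigma\in(0,\sigma^*]$. Every maximal solution of $\mathcal H$ is complete, the jumps have global dwell time $\ln(1+\sigma)$, and
$$|\xi(t,j)|_\star\le K\mathrm e^{-ct}|\xi(0,0)|_\star .\qquad\square$$

A formula for $\sigma^*$ is given in (12). The symbols $\sigma^*$ and $c$ keep this meaning below.

## IV. EVENT-TRIGGERED EXTREMUM SEEKING

### A. The Controller

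Take a continuous dither $v:[0,1]\to\mathbb R^n$ with $v(0)=v(1)$, and a continuous demodulating signal $w:[0,1]\to\mathbb R^n$, such that
$$\int_0^1w\,d\tau=0,\qquad\int_0^1wv^\top d\tau=I.\tag{3}$$
Every dither of [1], rescaled to period one, qualifies with $w=v$. Put $\bar v=\max\|v\|$ and $\bar w=\int_0^1\|w\|\,d\tau$.

Besides $\xi$, the controller has a phase $\tau\in[0,1]$, a period $P>0$, an amplitude $a>0$, an accumulator $p$ and a gradient estimate $g$. The plant input is
$$\theta=\hat u+a\,v(\tau).$$
The closed loop $\mathcal H_{\rm es}$ has state $\zeta=(\xi,g,p,a,\tau,P,z)$ and parameters $\alpha,\varepsilon>0$ and $\gamma\ge0$. For $\tau\in[0,1]$ it flows according to
$$\dot\xi=\frac\varepsilon PF(\xi,g),\qquad\dot\tau=\frac1P,\qquad\dot p=\frac1P\,h(z,\theta)\,w(\tau),\qquad\dot z=f(z,\theta),\tag{4}$$
with $g,a,P$ constant. At $\tau=1$ it jumps according to
$$g^+=\frac pa,\quad p^+=0,\quad a^+=\alpha\sqrt\rho,\quad\tau^+=0,\quad P^+=P+\gamma,\quad e^+=\begin{cases}0,&\xi\in D,\\e,&\xi\in C,\end{cases}\tag{5}$$
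with $x,\rho,z$ unchanged. Both values of $e^+$ are allowed on $C\cap D$. A jump that uses the first case is a *transmission*. For a static map, $z$ is absent and $h=\phi(\theta)$.

In the coordinates $\ln\rho,\ln a,\ln P$, these data satisfy the hybrid basic conditions, so $\mathcal H_{\rm es}$ is well posed [22, Thm. 6.30]. Every jump lands in
$$\mathcal I=\{\zeta:\ \tau=0,\ p=0,\ a=\alpha\sqrt\rho,\ \|e\|^2\le\rho\}.$$
We therefore state the estimates for solutions that start in $\mathcal I$. They apply to any other solution from its first jump onward.

The tuning is
$$k>0,\qquad\sigma\le\sigma^*,\qquad\varepsilon\le\tfrac12\ln(1+\sigma),\qquad\alpha\le\min\{1,\,1/(\bar v^2\bar w)\}.\tag{6}$$
It involves no information about the plant other than $L$. We set
$$|\zeta|_\star=|\xi|_\star+\|g\|+a+\|z-\ell(u^\star)\|,$$
omitting the last term for static maps. Note that $\|\theta-u^\star\|\le(1+\bar v)|\zeta|_\star$.

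### B. Static Maps

The next theorem gives counterparts of the four properties in [1, Thms. 2 and 3]. Let $\xi^\circ$ be the arc obtained from $\xi$ by deleting the jumps that are not transmissions. The value of $\xi$ does not change at those jumps.

**Theorem 2.** Consider a static map under Assumption 1. Let (3) and (6) hold, and let $\gamma=0$. Every maximal solution of $\mathcal H_{\rm es}$ that starts in $\mathcal I$ with $P=\varepsilon$ has the following properties.

(a) *Completeness.* It is defined for all $t\ge0$.

(b) *Global dwell time.* Transmissions are more than $\ln(1+\sigma)$ units of time apart.

(c) *Closeness.* For all $T,\delta>0$ and every compact set $\mathcal K\subset\{(\xi,g):\rho>0\}$, there is $\varepsilon_0>0$ with this property: if $\alpha,\varepsilon\le\varepsilon_0$ and $(\xi,g)(0,0)\in\mathcal K$, then $\xi^\circ$ is $(T,\delta)$-close to a solution of $\mathcal H$.

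(d) *Global exponential convergence.* With $K$ depending only on $(k,\mu,L)$,
$$|\zeta(t,j)|_\star\le K\mathrm e^{-ct}|\zeta(0,0)|_\star .\qquad\square$$

By (b) and (d), accuracy $\delta$ is reached after $O(\ln(1/\delta))$ transmissions. With a constant threshold, an update moves $\hat u$ by at most $\sqrt\rho$, so covering a fixed distance takes a number of updates of order at least $1/\sqrt\rho$.

### C. Dynamic Plants

For dynamic plants, the output is demodulated only after the input has rested.

**Definition 1.** The pair $(v,w)$ is *$\beta$-holding*, where $\beta>0$, if $w(\tau)\ne0$ implies that $\tau\ge\beta$ and that $v$ is constant on $[\tau-\beta,\tau]$.

**Example 1.** Split $[0,1]$ into equal slots numbered $0,\dots,n$. Put $v_0=0$, $w_0=-\sum_i\mathbf e_i$, and $v_i=w_i=\mathbf e_i$ for $i\ge1$. Starting from $v(0)=v_n$, let $v$ move linearly to $v_i$ in the first third of slot $i$ and stay there for the rest of the slot. On slot $i$, let $w$ be $w_i$ times a continuous bump of unit integral supported in the last third. Then (3) holds, and the pair is $\beta$-holding with $\beta=1/(3n+3)$.

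**Theorem 3.** Let Assumptions 1 and 2, (3) and (6) hold, and let $(v,w)$ be $\beta$-holding. Take any $\gamma>0$ and put $\nu=\frac12\min\{c\varepsilon,\lambda\beta\gamma\}$. Every maximal solution of $\mathcal H_{\rm es}$ that starts in $\mathcal I$, with initial period $P_0$, has the following properties.

(a) *Completeness.* It is defined for all $t\ge0$.

(b) *Growing dwell time.* If jump number $j$ is a transmission, the next transmission occurs more than $(P_0+\gamma j)\ln(1+\sigma)/\varepsilon$ units of time later. There are at most $1+\sqrt{2t/\gamma}$ transmissions in $[0,t]$.

(c) *Uniform estimate.* If $\|z-\ell(\hat u)\|\le Q\sqrt\rho$ initially, then
$$|\zeta(t,j)|_\star\le K\big(|\zeta(0,0)|_\star+\mathrm e^{-\lambda\beta P_0}\big)\,\mathrm e^{-\nu j}.\tag{7}$$
Here $K$ depends only on $Q$, the constants in the assumptions, the pair $(v,w)$ and the controller parameters.

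(d) *Global exact convergence.* With $K'$ depending also on the initial state,
$$|\zeta(t,j)|_\star\le K'\exp\!\big(-\nu\sqrt{2t/\gamma}\,\big).\tag{8}$$
Accuracy $\delta$ is reached, and then kept, after $O(\ln(1/\delta))$ transmissions. $\square$

No separation of time scales is required at the start, since $P_0$ and $\gamma$ are arbitrary positive numbers.

### D. A Matching Lower Bound

A *deterministic controller* is any causal map from output signals to locally bounded measurable inputs. We require only that, for each plant under consideration and each $T$, the closed loop has exactly one solution on $[0,T]$. Our controller is one of these, once its initial state is fixed and ties are resolved by transmitting. The *settling time* is
$$T_\delta=\inf\{T\ge0:\ \|z(t)-\ell(u^\star)\|\le\delta\ \text{ for all }t\ge T\}.$$

**Theorem 4.** Let $0<\mu<L$, $\lambda>0$ and $n\ge1$. Consider the plants with $n+1$ states that satisfy Assumptions 1 and 2 with $M=5$ and $H=L$, have a $\mu$-strongly convex cost, and obey
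$$\|u^\star\|\le1,\qquad\|z(0)-\ell(u^\star)\|\le2.\tag{9}$$
There are $\underline c,\delta_0>0$, depending only on $L/\mu$, such that the following holds for every deterministic controller.

(a) There is one such plant for which, for all $\delta\in(0,\delta_0]$,
$$T_\delta\ge\underline c\,\frac n\lambda\ln^2\frac1\delta.\tag{10}$$

(b) For each $\delta\in(0,\delta_0]$, there is such a plant with a $\mathcal C^\infty$ cost for which (10) holds.

(c) There is such a plant with a $\mathcal C^2$ cost for which $z(t)$ does not converge exponentially to $\ell(u^\star)$. $\square$

The costs in (b) and (c) satisfy all the hypotheses of [1].

**Corollary 1.** Fix $0<\mu<L$, $M\ge5$ and $H\ge L$. Let $T^*_\delta$ be the infimum, over deterministic controllers, of the worst settling time among plants satisfying Assumptions 1 and 2 and (9). There is $\bar c$, depending only on $(\mu,L)$, such that for all sufficiently small $\delta$,
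$$\underline c\,\frac n\lambda\ln^2\frac1\delta\ \le\ T^*_\delta\ \le\ \bar c\,\frac n\lambda\ln^2\frac1\delta .$$
The controller (4)–(5) attains the upper bound. $\square$

**Remark 1.** The plants constructed for Theorem 4 are locally Lipschitz but not differentiable, and their costs have no common bound on third derivatives. The theorem makes no claim about smoother classes or about randomized controllers.

## V. PROOFS

### A. The Target System

A prime denotes differentiation with respect to a time variable $s$. The first lemma shows that the threshold controls the recent motion of $x$.

**Lemma 1.** Let $x$ and $\rho$ be absolutely continuous, with $\rho'=-\rho+\sigma\|x'\|^2$ and $\rho(s_0)>0$. For $s>s_0$,
$$\rho(s)\ge\mathrm e^{s_0-s}\rho(s_0),\qquad\sigma\|x(s)-x(s_0)\|^2<(\mathrm e^{s-s_0}-1)\rho(s).$$

*Proof.* We have
$$\rho(s)=\mathrm e^{s_0-s}\rho(s_0)+\sigma\int_{s_0}^s\mathrm e^{r-s}\|x'(r)\|^2dr,$$
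which gives the first bound. The second follows from this identity and the Cauchy–Schwarz inequality
$$\|x(s)-x(s_0)\|^2\le\int_{s_0}^s\mathrm e^{s-r}dr\int_{s_0}^s\mathrm e^{r-s}\|x'(r)\|^2dr.\qquad\blacksquare$$

**Lemma 2.** Let Assumption 1 hold and let $k>0$. There are $\sigma^*\in(0,1]$, depending only on $(k,L)$, positive constants $c,c_1,c_2,c_3$, depending only on $(k,\mu,L)$, and a locally Lipschitz function $W(x,\rho)$ with the following properties. First,
$$c_1\le\frac{W(x,\rho)}{\|u-u^\star\|^2+\|y\|^2+\rho}\le c_2 .$$
Second, suppose that $\sigma\le\sigma^*$, $\rho>0$, $E\ge0$, and
$$x'=(-ky,\ \nabla\phi(u)-y)+d,\qquad\rho'=-\rho+\sigma\|x'\|^2,\qquad\|d\|\le(3k+4L)\sqrt\rho+E.\tag{11}$$
Then $W'\le-2cW+c_3E^2$ almost everywhere.

*Proof.* Put $q=\nabla\phi(u)$ and $N^2=\|y\|^2+\|y-q\|^2$. Define
$$\kappa_0=\frac1{kL^2},\quad\kappa_1=\min\{k,\kappa_0\},\quad\kappa_2=2+k+\kappa_0(1+L),\quad\kappa_3=2(3k+4L)^2,\quad\kappa_4=\frac{4\kappa_2^2\kappa_3}{\kappa_1},$$
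$$\sigma^*=\min\Big\{1,\ \frac{\kappa_1}{16\kappa_4(1+k^2)},\ \frac1{8\kappa_3}\Big\},\tag{12}$$
$$V=\phi(u)-\phi(u^\star)+\frac k2\|y\|^2+\frac{\kappa_0}2\|y-q\|^2,\qquad W=V+\kappa_4\rho .$$
Assumption 1 gives $\mu\|u-u^\star\|\le\|q\|\le L\|u-u^\star\|$ and $0\le\phi(u)-\phi(u^\star)\le\frac L2\|u-u^\star\|^2$. Hence $V$, $N^2$ and $\|u-u^\star\|^2+\|y\|^2$ are bounded by constant multiples of one another. This proves the first claim.

Write $d=(d_1,d_2)$. The first two terms of $V$, that is, $\phi(u)-\phi(u^\star)+\frac k2\|y\|^2$, have derivative
$$-k\|y\|^2+\langle q,d_1\rangle+k\langle y,d_2\rangle .$$
Since $\|q'\|\le L(k\|y\|+\|d_1\|)$, the last term of $V$ has derivative at most
$$-\kappa_0\|y-q\|^2+\kappa_0\|y-q\|\big(kL\|y\|+L\|d_1\|+\|d_2\|\big).$$
Now $\kappa_0kL\|y-q\|\|y\|\le\frac{\kappa_0}2\|y-q\|^2+\frac k2\|y\|^2$ and $\|q\|\le2N$. Therefore
$$V'\le-\frac{\kappa_1}2N^2+\kappa_2N\|d\|\le-\frac{\kappa_1}4N^2+\frac{\kappa_4}{4\kappa_3}\|d\|^2 .$$
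We also have $\|x'\|^2\le2(1+k^2)N^2+2\|d\|^2$ and $\|d\|^2\le\kappa_3\rho+2E^2$. By (12),
$$W'\le-\frac{\kappa_1}8N^2-\kappa_4\rho+\frac{\kappa_4}{2\kappa_3}\|d\|^2\le-\frac{\kappa_1}8N^2-\frac{\kappa_4}2\rho+\frac{\kappa_4}{\kappa_3}E^2 .$$
The second claim follows because $V$ is at most a constant multiple of $N^2$. $\blacksquare$

*Proof of Theorem 1.* A solution can jump from $D$ and can flow from $C\setminus D$. The flow of $(x,e)$ is globally Lipschitz, and $\rho$ stays positive and finite. Hence maximal solutions are complete.

After a jump at time $s_0$, we have $e=x(s)-x(s_0)$ until the next jump. That jump requires $\|e\|^2\ge\rho$, so Lemma 1 gives $s-s_0>\ln(1+\sigma)$.

During flows, (11) holds with $d=(ke_y,\nabla\phi(\hat u)-\nabla\phi(u))$ and $E=0$, since $\|e\|\le\sqrt\rho$. Jumps do not change $W$, so $W$ decays at least like $\mathrm e^{-2ct}$. The bound follows, because $\|e\|\le\sqrt\rho$ except possibly at $(0,0)$. $\blacksquare$

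### B. Static Maps

We first establish facts that hold for both kinds of plant.

Between jumps of $\mathcal H_{\rm es}$, the variables $\hat x,g,a,P$ are constant. Thus $x$ and $\rho$ solve forced linear equations, $\rho$ stays positive, and $z$ exists by Assumption 2. Each full period ends with a jump after $P$ units of time, and $P$ never decreases. This proves part (a) of Theorems 2 and 3.

Consider a solution from $\mathcal I$. *Period $j$* is the flow interval after $j$ jumps, and a subscript $j$ denotes a value at its start. Use the time variable $s=\varepsilon(j+\tau)$, for which $ds/dt=\varepsilon/P$ and $\xi'=F(\xi,g)$. The variables $x$ and $\rho$ do not jump, so Lemma 1 applies across periods. As in Theorem 1, transmissions are more than $\ln(1+\sigma)$ apart in $s$. This proves Theorem 2(b) and the first part of Theorem 3(b).

Define $E_0=\|g_0-\nabla\phi(\hat u_0)\|$ and
$$E_{j+1}=\frac{\bar w}{a_j}\sup\big\{|h(z,\theta)-\phi(\theta)|:\ \text{times in period }j\text{ with }w(\tau)\neq0\big\}.$$

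**Lemma 3.** Let Assumption 1, (3) and (6) hold. Then $\rho_j\le2\rho_{j+1}$ and $\|\hat u_{j+1}-\hat u_j\|\le3\sqrt{\rho_{j+1}}$. Moreover, in period $j$,
$$W'\le-2cW+c_3E_j^2,\qquad|\xi|_\star+\|g\|+a\le K\big(\sqrt W+E_j\big),\tag{13}$$
where $K$ depends only on $(k,\mu,L)$.

*Proof.* We have $\mathrm e^{2\varepsilon}\le1+\sigma\le2$. For $s\in[j\varepsilon,(j+2)\varepsilon]$, Lemma 1 therefore gives $\rho_j\le2\rho(s)$ and $\|x(s)-x_j\|\le\sqrt{\rho(s)}$. Since $\|x_j-\hat x_j\|\le\sqrt{\rho_j}$,
$$\|x(s)-\hat x_j\|\le3\sqrt{\rho(s)},\qquad s\in[j\varepsilon,(j+2)\varepsilon].\tag{14}$$
This proves the first two claims, and shows that $\|e\|\le3\sqrt\rho$ at all times.

By (4) and (5), $g_{j+1}=a_j^{-1}\int_0^1h\,w\,d\tau$ over period $j$. The function $\phi(\hat u_j+a_jv)$ differs from $\phi(\hat u_j)+a_j\langle\nabla\phi(\hat u_j),v\rangle$ by at most $\frac12La_j^2\bar v^2$. Hence (3) and (6) give
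$$\|g_{j+1}-\nabla\phi(\hat u_j)\|\le\tfrac12L\bar v^2\bar w\,a_j+E_{j+1}\le\tfrac12L\sqrt{\rho_j}+E_{j+1}.\tag{15}$$
For $j\ge1$, apply (14) and (15) with index $j-1$. They show that, in period $j$,
$$\|g_j-\nabla\phi(u)\|\le4L\sqrt\rho+E_j .$$
For $j=0$, the same bound follows from (14) and the definition of $E_0$.

Thus (11) holds with $d=(ke_y,\,g_j-\nabla\phi(u))$ and $E=E_j$, and Lemma 2 gives the first inequality in (13). The second follows from the bounds on $e$ and $g_j$ and from $a_j\le\sqrt{2\rho}$. $\blacksquare$

*Proof of Theorem 2(d).* Here $s=t$ and $E_j=0$ for $j\ge1$. Also $E_0\le(1+L)|\zeta(0,0)|_\star$, and period $0$ has length $\varepsilon<1$. Integrating (13) gives
$$W\le\mathrm e^{-2ct}\big(W_0+c_3\mathrm e^{2c}E_0^2\big).$$
The second inequality in (13) completes the proof. $\blacksquare$

*Proof of Theorem 2(c).* Suppose that the claim fails along a sequence of solutions with $\alpha,\varepsilon\to0$. On $[0,T+1]$, part (d) bounds $\xi$ and $g$ uniformly, so the functions $(x,\rho)$ are uniformly Lipschitz. Lemma 1 bounds $\rho$ away from zero, and (b) bounds the number of transmissions.

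Pass to a subsequence along which this number is a constant $J$, the transmission times and $\hat x(0,0)$ converge, and $(x,\rho)$ converges uniformly. The later values of $\hat x$ then converge as well, since they are samples of $x$.

By (15), $g-\nabla\phi(\hat u)=O(\alpha)$, except in period $0$ and in periods that begin with a transmission. These periods have total length at most $(J+1)\varepsilon$. By bounded convergence, the limit satisfies the flow equations of $\mathcal H$ in integral form.

Each period starts in $C$, and $\xi$ changes by $O(\varepsilon)$ during it, so the limit lies in $C$. Each transmission occurs from $D$, so the limit jumps from $D$. The limit is thus a solution of $\mathcal H$ up to time $T+1$. Far enough along the subsequence, $\xi^\circ$ is $(T,\delta)$-close to it, which is a contradiction. $\blacksquare$

### C. Dynamic Plants

*Proof of Theorem 3.* Period $j$ has length $P_j=P_0+\gamma j$ and starts at $t_j=jP_0+\gamma j(j-1)/2$. Hence, for $(t,j)$ in the domain,
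$$\sqrt{2t/\gamma}-1-P_0/\gamma\ \le\ j\ \le\ 1+\sqrt{2t/\gamma}.\tag{16}$$
This completes (b). Since $\rho_0>0$, every solution from $\mathcal I$ satisfies the hypothesis of (c) for some $Q$. So (d) follows from (7) and (16).

It remains to prove (7). The letter $K$ denotes constants with the dependence stated in (c), which may change from line to line.

*Step 1: the transient is of the size of the dither.* Let $Z_j=\|z_j-\ell(\hat u_j)\|$. In period $j$ we have $\|\theta-\hat u_j\|\le\bar va_j$, so (1) gives
$$\|z-\ell(\hat u_j)\|\le M\mathrm e^{-\lambda(t-t_j)}Z_j+M\bar va_j.\tag{17}$$
Use this at the end of the period, together with Lemma 3 and the Lipschitz property of $\ell$. The ratio $Q_j=Z_j/\sqrt{\rho_j}$ then satisfies
$$Q_{j+1}\le2M\mathrm e^{-\lambda\gamma j}Q_j+M(2\bar v+3).$$
The coefficient of $Q_j$ is at most $1/2$ from an index that depends only on $M$ and $\lambda\gamma$. Thus $Q_j\le K$ for all $j$. By (17), throughout period $j$,
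$$\|z-\ell(\hat u_j)\|+\|z-\ell(\theta)\|\le K\sqrt{\rho_j}.\tag{18}$$

*Step 2: the measurement error is summable.* Suppose that $w(\tau)\ne0$ at a time $t$ in period $j$. Then $\theta$ is constant on $[t-\beta P_j,t]$, and this interval lies in period $j$. By (1) and (18),
$$\|z(t)-\ell(\theta(t))\|\le K\mathrm e^{-\lambda\beta P_j}\sqrt{\rho_j}.$$
Also $\|\theta-u^\star\|+\|z-\ell(\theta)\|\le K\sqrt{W_j}$. Put $\omega=\mathrm e^{-\lambda\beta P_0}\le1$. Since $a_j=\alpha\sqrt{\rho_j}$, inequality (2) yields
$$E_{j+1}\le K\mathrm e^{-\lambda\beta P_j}\big(1+\sqrt{W_j}\big)\le K\mathrm e^{-\lambda\beta\gamma j}\big(\omega+\sqrt{W_j}\big).\tag{19}$$

*Step 3: boundedness and decay.* By (13) and $\varepsilon<1$, we have $W\le W_j+c_3E_j^2$ in period $j$, and
$$W_{j+1}\le\mathrm e^{-2c\varepsilon}W_j+c_3E_j^2.\tag{20}$$
Let $U_j=\omega^2+E_0^2+\max_{i\le j}W_i$. By (19), $E_j^2\le K\mathrm e^{-2\lambda\beta\gamma j}U_j$ for all $j\ge0$. Hence (20) gives
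$$U_{j+1}\le\big(1+K\mathrm e^{-2\lambda\beta\gamma j}\big)U_j .$$
The product of these factors converges, so $U_j\le KU_0$ and $E_j^2\le KU_0\mathrm e^{-4\nu j}$. Returning to (20),
$$W_j\le K(1+j)U_0\mathrm e^{-4\nu j}\le KU_0\mathrm e^{-2\nu j}.$$
Finally, $\sqrt{U_0}\le K(|\zeta(0,0)|_\star+\omega)$, and (18) gives $\|z-\ell(u^\star)\|\le K\sqrt{W_j}$ in period $j$. Together with (13), this proves (7). $\blacksquare$

### D. The Lower Bound

*Proof of Theorem 4.* We shift the minimizer by a sequence of ever smaller perturbations, and let the plant's transient conceal each of them for a long time.

*Step 1: the costs.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a unit vector $b\in\mathbb R^n$, let $\Psi_b(u)=\langle b,u\rangle\chi(\|u\|^2)$. Its gradient and Hessian are bounded in norm by a constant $A\ge1$ that is independent of $b$ and $n$. Put
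$$\bar L=\frac{L+\mu}2,\qquad\eta=\frac{L-\mu}{4A(L+\mu)},$$
so that $\eta\le A\eta\le1/4$. Fix numbers $\eta_m\in(0,\eta]$.

Given unit vectors $b_0,b_1,\dots$, to be chosen in Step 3, set $u_0^\star=0$, $r_0=1$, and
$$u^\star_{m+1}=u^\star_m+\eta_mr_mb_m,\qquad r_{m+1}=\tfrac12\eta_mr_m,\qquad\psi_m(u)=-\eta_mr_m^2\,\Psi_{b_m}\!\Big(\frac{u-u^\star_m}{r_m}\Big).$$
Let $B_m$ and $B'_m$ be the open balls about $u^\star_m$ with radii $r_m$ and $r_m/2$. Then $B_{m+1}\subset B'_m$. The function $\psi_m$ vanishes outside $B_m$, is bounded by $r_m^2$, and is $(r_m/4)$-Lipschitz. On $B_m'$,
$$\psi_m(u)=-\eta_mr_m\langle b_m,u-u^\star_m\rangle.\tag{21}$$

For $0\le m\le\infty$, define
$$\phi_m(u)=\bar L\Big(\tfrac12\|u\|^2+\sum_{i<m}\psi_i(u)\Big).$$
The Hessians $\nabla^2\psi_i$ have norm at most $A\eta_i$ and vanish outside the pairwise disjoint sets $B_i\setminus B'_i$. For finite $m$, the cost $\phi_m$ is therefore $\mathcal C^\infty$, with $\mu I\preceq\nabla^2\phi_m\preceq LI$. By (21), its minimizer is $u^\star_m$.

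The series and its gradient converge uniformly. So $\phi_\infty$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and its minimizer is $u^\star_\infty=\lim u_m^\star$. If $\eta_i\to0$, the Hessians also converge uniformly, and $\phi_\infty$ is $\mathcal C^2$. In all cases,
$$\|u^\star_{m'}-u^\star_m\|\le r_m/2\qquad(m\le m'\le\infty).\tag{22}$$

*Step 2: the plants.* All plants have the state $z=(z_1,z_2)\in\mathbb R^n\times\mathbb R$ and the dynamics
$$\dot z_1=2\lambda(\theta-z_1),\qquad\dot z_2=-\lambda z_2+2\lambda\|\theta-z_1\|,\qquad z(0)=(\mathbf e_1,0).$$
One may think of $z_1$ as the position of an actuator and of $z_2$ as the heat that its motion generates. Here $\ell(u)=(u,0)$, and (9) follows from (22).

To check (1), take any initial state, and let $Z=\|z_1(0)-u\|$ and $\Theta=\operatorname{ess\,sup}_{[0,t]}\|\theta-u\|$. Variation of constants gives
$$\|z_1(t)-u\|\le\mathrm e^{-2\lambda t}Z+\Theta,\qquad|z_2(t)|\le\mathrm e^{-\lambda t}\big(|z_2(0)|+2Z\big)+4\Theta .$$
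So (1) holds with $M=5$.

From the chosen initial state, $z_2(t)=\int_0^t\mathrm e^{-\lambda(t-r)}\|\dot z_1(r)\|\,dr$. For every input, it follows that
$$\|z_1(t)-z_1(t')\|\le\mathrm e^{\lambda(t-t')}z_2(t),\qquad0\le t'\le t.\tag{23}$$

For $r\ge0$, let $S(q,r)=\operatorname{sgn}(q)\max\{|q|-r,0\}$, which is $1$-Lipschitz in each argument. Plant $m$, for $0\le m\le\infty$, has the output
$$h_m(z)=\bar L\Big(\tfrac12\|z_1\|^2+\sum_{i<m}S\big(\psi_i(z_1),\,2^{-i-1}|z_2|\big)\Big).$$
This function is locally Lipschitz, and $|h_m(z)-\phi_m(z_1)|\le L|z_2|$. In addition,
$$|\phi_m(z_1)-\phi_m(\theta)|\le L\|z_1-\theta\|\big(\|\theta-u_m^\star\|+\|z_1-\theta\|\big).$$
Hence (2) holds with $H=L$.

*Step 3: choosing the directions.* Fix a controller. Let $z^m$ be the closed-loop solution for plant $m$. It depends only on $b_0,\dots,b_{m-1}$. Define
$$\Delta_m=\frac m\lambda\ln\frac1\eta,\qquad t_m=n\sum_{i<m}\Delta_i=\frac{n\,m(m-1)}{2\lambda}\ln\frac1\eta .$$
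Since $r_m\le(\eta/2)^m$, we have $r_m\mathrm e^{\lambda\Delta_m}\le2^{-m}$.

We choose the directions inductively so that, for every $m$:

- (i) $z_1^m(t_m)\notin B_m$;
- (ii) if $t\le t_m$ and $z^m_1(t)\in B_m$, then $z_2^m(t)\ge2^{m+1}r_m^2$.

Both statements hold for $m=0$, because $t_0=0$ and $\mathbf e_1\notin B_0$.

Assume them for $m$. Choose a unit vector $b_m$ orthogonal to the $n-1$ vectors
$$z_1^m(t_m+i\Delta_m)-u^\star_m,\qquad1\le i\le n-1,$$
and choose its sign so that
$$\langle b_m,\ z_1^m(t_{m+1})-u^\star_m\rangle\le0.\tag{24}$$
We claim that
$$|\psi_m(z_1^m(t))|\le2^{-m-1}z_2^m(t)\qquad\text{for all }t\in[0,t_{m+1}].\tag{25}$$

For $t\le t_m$, this follows from (ii), since $|\psi_m|\le r_m^2$ and $\psi_m$ vanishes outside $B_m$.

Any later $t$ lies in $[t',t'+\Delta_m]$, where $t'=t_m+i\Delta_m$ and $0\le i\le n-1$. We have $\psi_m(z_1^m(t'))=0$, by (i) if $i=0$ and by orthogonality otherwise. Then (23) gives
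$$|\psi_m(z_1^m(t))|\le\tfrac14r_m\mathrm e^{\lambda\Delta_m}z_2^m(t)\le2^{-m-2}z_2^m(t),$$
which proves (25).

By (25), the outputs $h_{m+1}$ and $h_m$ agree along $z^m$ on $[0,t_{m+1}]$. Causality and uniqueness imply that $z^{m+1}=z^m$ on this interval.

Every $u\in B_{m+1}$ satisfies
$$\langle b_m,u-u^\star_m\rangle>\eta_mr_m-r_{m+1}=r_{m+1}.$$
So (24) gives (i) for $m+1$. By (21), such a point also satisfies $|\psi_m(u)|>\eta_mr_mr_{m+1}=2r_{m+1}^2$. So (25) gives (ii) for $m+1$, and the induction is complete.

*Step 4: conclusion.* For finite $i\ge m$, we have $z^i=z^m$ on $[0,t_m]$. By (25) with index $i$, the $i$th term of the sum in $h_\infty$ vanishes along $z^m$ on that interval. Hence $z^\infty=z^m$ on $[0,t_m]$ as well. From (i) and (22),
$$\|z^{m'}(t_m)-\ell(u^\star_{m'})\|\ge r_m/2\qquad(m\le m'\le\infty).\tag{26}$$

First take $\eta_m=\eta$, so that $r_m=(\eta/2)^m$. For small $\delta$, let $m$ be the largest index with $r_m/2>\delta$. Then
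$$m\ge\frac{\ln(1/(2\delta))}{\ln(2/\eta)}-1,$$
and (26) gives $T_\delta\ge t_m$ for plant $m$ and for plant $\infty$. The formula for $t_m$ proves (a) and (b), with constants that depend only on $\eta$.

Next take $\eta_m=\eta/(m+1)$. Then $\phi_\infty$ is $\mathcal C^2$, and $\ln(1/r_m)=O(m\ln m)=o(t_m)$. Thus (26) excludes exponential convergence for plant $\infty$, which proves (c). $\blacksquare$

*Proof of Corollary 1.* The lower bound is Theorem 4(a).

For the upper bound, use the pair of Example 1. Take $k=1/L$, the largest $\sigma,\varepsilon,\alpha$ allowed by (6), and $\gamma=c\varepsilon/(\lambda\beta)$, so that $\nu=c\varepsilon/2$. Start in $\mathcal I$ with $x=0$, $e=0$, $g=0$ and $\rho=P=1$. By (9), we may take $Q=M+2$, and $|\zeta(0,0)|_\star\le5$. So $K'$ in (8) is uniform over the class, and
$$T_\delta\le\frac\gamma{2\nu^2}\ln^2\frac{K'}\delta=\frac{6(n+1)}{c\varepsilon\lambda}\ln^2\frac{K'}\delta .$$
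The product $c\varepsilon$ depends only on $(\mu,L)$, and $\ln(K'/\delta)\le2\ln(1/\delta)$ for small $\delta$. $\blacksquare$

## VI. CONCLUSION

We have given an event-triggered ES controller in which one dynamic threshold governs transmissions, set-point changes and the dither amplitude. Under Assumption 1 and with exact measurements, it converges globally and exponentially on static maps, for every gain and with a global dwell time. On plants that also satisfy Assumption 2, it converges globally and exactly, and its settling time has the best order available to deterministic controllers. The constants in the upper and lower bounds do not match. Their sharp dependence on $L/\mu$, and the effect of measurement noise, are not addressed here.
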